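# Learning Weighted Tree Automata with Persistent Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted tree automata over the rationals can be learned exactly from membership and equivalence queries, provided that every answer is correct. We prove that they remain exactly learnable in polynomial time when the membership oracle is persistently corrupted. We only require that the true value be a median of the answer, with an inverse polynomial margin. This permits arbitrary lies on a random fraction of the trees below 1/2, and sign-balanced errors or omissions on a fraction close to 1. The lies and the counterexamples may be chosen by an adversary who knows where corruption is allowed. The running time depends on the weights only through their bit length, and no incoherence or conditioning is assumed. The class is also PAC learnable under every distribution from the corrupted oracle alone, up to unavoidable errors on heavy points. The main tool is a decoder for exponentially large low-rank matrices. It uses leverage scores to discard rows and columns, and it errs only a sublinear number of times as the observed submatrix grows.

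## I. Introduction

Weighted tree automata [1], also called multiplicity tree automata, assign a number to each labelled tree by a multilinear bottom-up computation. They represent regular tree languages, the weights of derivation trees in context-free grammars, and tree tensor networks. On unary trees they include finite automata and hidden Markov models. In Angluin's query model [2] they are learnable in polynomial time [3]–[5]. However, the known algorithms test exact linear dependence among the answers, so one wrong answer can derail them. A teacher that errs will also tend to repeat its error, and then asking again does not help.

Precisely, suppose that the target is $f$ and that membership queries are answered by
$$\tilde f(x)=f(x)+e(x),$$
where the error $e$ is fixed once and is nonzero on a random constant fraction of all inputs. Learning from such fallible teachers goes back to [6], [7], and for automata to [8]. Under cryptographic assumptions, no general reduction removes these faults [9]. To our knowledge, no polynomial-time exact learner tolerating them was known for weighted automata, even on words, or for tree automata, even without weights.

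The Hankel matrix of $f$ has low rank, which suggests robust principal component analysis [10]. There are three obstacles. First, Hankel matrices can be maximally coherent, and their entries can differ by exponential factors. Second, some entries cannot be recovered from $\tilde f$ at all. Third, the counterexamples steer the queries of the learner, so the submatrix that it observes depends on the noise.

We answer two questions affirmatively: *(1) can every weighted tree automaton be identified efficiently from such a teacher?* and *(2) can it be learned when no trusted answers are available at all?* Our contributions are as follows.

- We give a deterministic polynomial-time exact learner for every oracle whose median is correct (Theorem 1).
- We give a distribution-free PAC learner that uses only unlabelled examples and the corrupted oracle (Theorem 2).
- We construct a decoder for arbitrary low-rank rational matrices. While the observed submatrix grows adversarially to size $m\times m$, the decoder fails in fewer than $m^{0.95}$ of the growth steps (Theorem 3).

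Section II reviews earlier work and Section III defines the model. Section IV states the results, and Section V proves the main one. Section VI concludes. The proofs of the technical lemmas are in the Appendices.

## II. Related Work

**Notations:** We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_1$ and $\|A\|_\infty$ for the entrywise norms. The pseudoinverse is $A^\dagger$. A *line* is a row or a column. The *height* of a reduced fraction $p/q$ is $\max(|p|,|q|)$. We set $h_\pm=\max(\pm h,0)$.

### A. Theory

Angluin and Slonim [7] learn monotone DNF when a random subset of the answers is missing. Bshouty and Owshanko [11] do so for deterministic finite automata (DFAs). Polynomially many malicious lies can be tolerated for DFAs and other classes [12], [13], whereas our teacher tells exponentially many.

The closest result is that of Ron and Rubinfeld [8], who learn DFAs under the uniform distribution from persistently flipped answers. More recently, Chen et al. [14] combine Angluin's algorithm with a statistical test for equality of states, and Khmelnitsky et al. [15] study its robustness experimentally. These works concern Boolean functions of words. Comparing states does not extend to weighted automata, whose states are vectors and can take exponentially many values.

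**Table I.** Polynomial-time query learning with faulty teachers.

| Ref. | Target | Faults | Guarantee |
|---|---|---|---|
| [4], [5] | weighted tree automata | none | exact |
| [11] | DFAs | random omissions | exact |
| [12], [13] | DFAs and others | polynomially many lies | exact |
| [8] | DFAs | random flips, rate $<1/2$ | approximate, uniform distribution |
| ours | weighted tree automata | arbitrary lies at rate $<1/2$; balanced errors or omissions at rate $<1$ | exact; PAC for every distribution |

### B. Algorithm

Convex programs with nuclear and $\ell_1$ norms recover incoherent matrices from gross errors [10], even dense ones if their signs are random [16]. Sampling by leverage scores replaces incoherence in matrix completion [17]. Hankel completion is applied to weighted automata in [18].

We borrow four ideas. Repeated removal of high-leverage points is the outlier removal of Dunagan and Vempala [19]; see also [20]. Kelner et al. [21] measure progress outside a few unknown lines, and show that the large entries of a low-rank residual are covered by few lines. Diakonikolas et al. [22] flatten a design so that $\ell_1$ regression becomes exact under Massart noise. Bisht et al. [13] split the domain around unreliable points and run a noise-free learner on each piece.

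## III. Preliminary

Let $\Sigma$ be an alphabet whose symbols have arity 0, 1 or 2. Any fixed bound on the arity can be handled in the same way. We identify a tree $x$ with the word that lists its labels in preorder, and write $|x|$ for its number of nodes. No tree is a proper prefix of another.

An *automaton* with $r$ states has a vector $\lambda\in\mathbb Q^r$ and, for each symbol $\sigma$ of arity $k$, a $k$-linear map $\mu_\sigma:(\mathbb Q^r)^k\to\mathbb Q^r$. It computes
$$\mu(\sigma(t_1,\dots,t_k))=\mu_\sigma(\mu(t_1),\dots,\mu(t_k)),\qquad f(x)=\lambda^\top\mu(x).$$
Sums and pointwise products of such functions are computed by direct sums and tensor products.

A *context* $c$ is a tree with one hole $\square$, and $c[t]$ is obtained by filling the hole with $t$. The value $f(c[t])$ is linear in $\mu(t)$. Hence the *Hankel matrix* $(f(c[t]))_{c,t}$ has rank at most $r$.

An *equivalence query* submits an automaton $h$. The teacher accepts if $h=f$, and otherwise returns a pair $(x,f(x))$ with $h(x)\ne f(x)$. A *membership query* $x$ returns $\tilde f(x)$, which is generated as follows.

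**Model 1** (median-correct oracle with margin $\gamma>0$)

- Independently for each tree $x$, a pair $\zeta(x)=(\zeta^+(x),\zeta^-(x))\in\{\pm1\}^2$ is drawn with $\mathbb E\zeta^\pm(x)\ge\gamma$. Its law may depend on $x$, and its two signs may be dependent.
- An adversary sees $f$ and all the signs, and fixes a rational-valued $\tilde f$. The only constraints are that $\tilde f(x)\le f(x)$ if $\zeta^+(x)=1$, and $\tilde f(x)\ge f(x)$ if $\zeta^-(x)=1$. We call such an $\tilde f$ *admissible*.

The model covers three standard kinds of fault, each at rate $\eta$.

- *Arbitrary lies.* Take $\zeta=(-1,-1)$ with probability $\eta$ and $(1,1)$ otherwise. Then $\gamma=1-2\eta$. This includes random classification noise and Massart noise.
- *Errors of random sign and arbitrary size.* Take $(-1,1)$ and $(1,-1)$ with probability $\eta/2$ each. Then $\gamma=1-\eta$.
- *Omissions.* The learner replaces each missing answer by a sufficiently large number with a remembered random sign. This gives the previous case.

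Define $\psi_x(h)=\zeta^+(x)h_++\zeta^-(x)h_-$. This function is 1-Lipschitz and positively homogeneous. Checking the two signs of $h$ gives
$$|\tilde f(x)-f(x)-h|-|\tilde f(x)-f(x)|\ge\psi_x(h),\qquad \mathbb E\psi_x(h)\ge\gamma|h|.\tag{1}$$

**Definition 1** (Leverage scores). Let $A=UDV^\top$ be a reduced singular value decomposition. The leverage score of row $i$ is $\|U_{i\cdot}\|_2^2$, and that of column $j$ is $\|V_{j\cdot}\|_2^2$. The matrix is *$\ell$-flat* if all its scores are at most $\ell$. The procedure $\mathrm{Trim}(A,\ell)$ deletes the first line with score above $\ell$, recomputes the scores, and repeats until the matrix is $\ell$-flat.

## IV. Learning with a Corrupted Oracle

### A. Main Results

Let $f$ have $r$ states and weights of height at most $2^b$. Let $n$ be the size of the largest counterexample. All running times below are also allowed to depend polynomially on the length of the longest answer, which has to be read.

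**Theorem 1.** *There is a deterministic learner, given only $\Sigma$, with the following property. Fix $f$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the signs of Model 1, for every admissible $\tilde f$ and every choice of counterexamples, it outputs an automaton for $f$ with the minimum number of states in time*
$$\mathrm{poly}\big(|\Sigma|,\,r,\,b,\,n,\,1/\gamma,\,\log(1/\delta)\big).$$

*Proof sketch:* The learner keeps a pool of contexts and a pool of trees. All but polynomially many trees split into a context and a subtree that are both new. Their values are predicted from the corresponding bordered Hankel submatrix. The remaining trees are learned one at a time from counterexamples. Copies of a noise-free learner run on the predicted values. If a copy fails, one of its predictions was wrong, and all its splits join the pools. The decoder errs only sublinearly often in the size of the pools, so the pools stop growing.

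**Remark 1.** A positive margin is necessary. If $f$ is $\{0,1\}$-valued, independent fair coin answers satisfy Model 1 with $\gamma=0$ and carry no information. An efficient learner would then PAC learn DFAs from examples alone, which is cryptographically hard [23].

**Remark 2.** The value $f(x)$ in a counterexample is also necessary. If $f$ is supported on a single corrupted tree, the membership oracle need not reveal its value.

### B. Learning without Equivalence Queries

**Theorem 2.** *Let $\mathcal D$ be any distribution on trees of size at most $n$. Let $N\ge2$ be a known bound on $|\Sigma|,r,b,n,1/\gamma,1/\varepsilon$ and $1/\delta$. There is a $\mathrm{poly}(N)$-time learner that uses only unlabelled samples from $\mathcal D$ and queries to $\tilde f$. With probability at least $1-\delta$, it outputs an automaton $h$ with*
$$\mathcal D\{h\ne f\}\le\varepsilon+\mathcal D\{x:\ \mathcal D(x)\ge\theta,\ \tilde f(x)\ne f(x)\},$$
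*where $\theta=1/\mathrm{poly}(N)$.*

The proof is in Appendix G.

**Remark 3.** The last term vanishes if $\mathcal D$ has no atom of mass at least $\theta$. By the example in Remark 2, it cannot be dropped in general. As an application, take a tensor with superpolynomially many entries, given by a rational tensor network of polynomial size on a known tree. Polynomially many queries recover a $1-\varepsilon$ fraction of its entries *exactly*, even if 99% of them carry errors of random sign.

## V. Proof of Theorem 1

We first reduce learning to a decoding problem for one matrix. We then construct the decoder and prove that it works.

### A. Sufficient Condition for Exact Learning

An *$s$-instance* is a rational matrix $M$ with rank at most $s$ and entries of height at most $2^s$, whose lines are named by strings of at most $s$ bits. It comes with signs $\zeta_{ij}$ and an admissible corrupted copy $Y$, as in Model 1 with $\gamma=1/s$.

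A *decoder* $\mathrm{Dec}(P,S,u,v)$ receives a set $P$ of at most $m$ rows, a set $S$ of at most $m$ columns, a row $u\notin P$ and a column $v\notin S$. It reads $Y$ on $(P\cup\{u\})\times(S\cup\{v\})$ and guesses $M_{uv}$.

**Definition 2.** A *chain* of length $k$ consists of row sets $P_1\subseteq\dots\subseteq P_{k+1}$ and column sets $S_1\subseteq\dots\subseteq S_{k+1}$, all of size at most $m$, together with $u_i\in P_{i+1}\setminus P_i$ and $v_i\in S_{i+1}\setminus S_i$ for $i\le k$. It is an *error chain* if $\mathrm{Dec}(P_i,S_i,u_i,v_i)\ne M_{u_iv_i}$ for every $i\le k$.

**Theorem 3.** *There are an absolute integer constant $C_0$ and a deterministic $\mathrm{poly}(m)$-time decoder with the following property. Let $s\ge2$ and $g\ge s^{C_0}$ be integers, let $m=g^{100}$, and fix an $s$-instance $M$. With probability at least $1-e^{-m}$ over the signs, no admissible $Y$ has an error chain of length $g^{95}=m^{0.95}$.*

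We now derive Theorem 1 from Theorem 3. We need the noise-free learner of [4], [5]. Appendix A recalls its proof to confirm the bit complexity.

**Lemma 1.** *There is a deterministic learner $\mathcal A$, starting from the hypothesis 0, with the following property when all answers are correct. Its total running time is polynomial in the size of the target and of the largest counterexample. None of its hypotheses has more states than a minimal automaton for the target.*

A *split* of $x$ is a pair $(c,t)$ with $x=c[t]$. In preorder this reads $x=x'tx''$, and the *type* of the split is $(|x'|,|t|,|x''|)$. For a fixed type, the map $(c,t)\mapsto c[t]$ is injective. Thus the Hankel block of that type has independent signs in its entries.

Let $P$ be a finite pool of contexts and $S$ a finite pool of trees. A split is *fresh* if $c\notin P$ and $t\notin S$. Let $E$ be the set of trees with no fresh split.

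For $x\notin E$, the *decoded value* of $x$ is the output of Dec on its first fresh split. Here Dec works in the Hankel block of that type, with the members of $P$ and $S$ that index this block.

For $x\notin E$, let $z(x)$ be the shortest prefix of $x$ that is not a prefix of any tree in $E$. It exists because $x$ itself qualifies. The *cell* $Z_z$ is the set of all trees with prefix $z$.

**Lemma 2.**

*(a) $|E|\le|S|+|P||\Sigma|(|S|+1)^2$, and $E$ can be listed in polynomial time.*

*(b) The cells $Z_{z(x)}$ partition the complement of $E$. There are at most $1+|\Sigma|\sum_{x\in E}|x|$ of them.*

*(c) The indicator $1_{Z_z}$ has an automaton with $|z|+1$ states and weights in $\{0,1\}$.*

*Proof.* (a) Let $x\in E\setminus S$, and take a minimal subtree of $x$ outside $S$. Its children lie in $S$. Its context lies in $P$, since the split is not fresh.

(b) No word $z(x)$ is a proper prefix of another, and none is a prefix of a tree in $E$. Each is either empty or extends a proper prefix of a tree in $E$ by one symbol.

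(c) The word $z$ prescribes the labels on a top portion of the tree. Use one state $*$, whose coordinate is identically 1, and one state for each node $p$ of this portion. Set
$$\mu(\sigma(t_1,\dots,t_k))_p=1[\sigma=z_p]\prod_i\mu(t_i)_{p_i},$$
where $p_i$ is the $i$-th child of $p$, or $*$ if that child is not prescribed. Output the coordinate of the root, or of $*$ if $z$ is empty. ∎

Taking $z=x$ in (c) also gives an automaton for $1_{\{x\}}$.

Suppose first that a bound $N\ge2$ on $|\Sigma|,r,b,n$ and $1/\gamma$ is known. For $|z|\le N$, the function $f1_{Z_z}$ has an automaton with at most $N(N+1)$ states. Choose $T=\mathrm{poly}(N)$, with $T\ge N$, to bound the total number of steps of $\mathcal A$ on any such target when the answers are correct.

Choose $s=\mathrm{poly}(N)$, with $s>T$, so that every Hankel block of $f$ whose type has total size at most $T$ is an $s$-instance. This is possible because $f(x)$ has $\mathrm{poly}(N,|x|)$ bits. There are at most $s^3$ such types. Put $g=s^{C_0}$ and $m=g^{100}$.

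> **Algorithm 1: Exact learning with a corrupted oracle**
>
> 1. Set $P=S=\emptyset$.
> 2. Begin a *phase*: compute $E$, empty the table, and discard all copies of $\mathcal A$.
> 3. Submit $h=\sum_{x\in\text{table}}f(x)1_{\{x\}}+\sum_z h_z1_{Z_z}$, where $h_z$ is the hypothesis of the copy $\mathcal A_z$. Stop if $h$ is accepted.
> 4. If the counterexample $x$ lies in $E$, put $(x,f(x))$ in the table and go to 3.
> 5. Otherwise pass it to $\mathcal A_z$ with $z=z(x)$, creating this copy if needed. Answer each query $y$ of the copy by 0 if $y\notin Z_z$, and by the decoded value of $y$ otherwise.
> 6. If $\mathcal A_z$ produces a new hypothesis, go to 3. If it gets stuck, or would exceed $T$ steps in total, the phase *fails*. In that case, add the context and the subtree of every split decoded for this copy to $P$ and $S$, and go to 2.

With probability at least $1-s^3e^{-m}\ge1-2^{-N}$, the conclusion of Theorem 3 holds for all the types. Assume this.

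A counterexample passed to $\mathcal A_z$ satisfies $h_z(x)=h(x)\ne f(x)$. It is therefore valid for the target $f1_{Z_z}$, and $|z|\le|x|\le N$. By the choice of $T$, a phase can fail only if some split decoded for the failing copy received a wrong value. This split was fresh, and it joins the pools when the phase ends.

Suppose that $s^3g^{95}$ phases fail. Each adds at most $T$ elements to each pool, so the pools have size at most $s^4g^{95}\le m$. Pick one wrongly decoded split from the failing copy of each phase. At least $g^{95}$ of them have the same type, and they form an error chain. This is a contradiction.

Each phase makes at most $|E|+1$ equivalence queries, plus at most $T$ for each cell. By Lemma 2 it takes polynomial time. Hence Algorithm 1 finds $h=f$ in time $\mathrm{poly}(N)$.

If $N$ is unknown, try $N=2,4,8,\dots$. Abandon a run after $s^3g^{95}$ failed phases, or on a counterexample larger than $N$. Let
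$$N_0=\max\{|\Sigma|,r,b,1/\gamma,\log_2(2/\delta)\}.$$
The good events for all $N\ge N_0$ hold together with probability at least $1-\delta$. Then a run with $N\le2\max(N_0,n)$ succeeds.

Finally, run $\mathcal A$ once more, with $h$ as an error-free membership oracle. This gives a minimal automaton and proves Theorem 1, given Theorem 3.

### B. Construction of the Decoder

From now on $\gamma=1/s$, and we set
$$\Lambda=g^{51},\qquad K=g^{53}.$$
We write $a\lesssim a'$ if $a\le(s\log m)^{C}a'$ for an absolute constant $C$ that does not depend on $C_0$. We take $C_0$ so large that each of the finitely many such bounds below implies $a\le ga'/100$.

The decoder keeps an *active rectangle*, initially $P\times S$. A deleted line is removed from this rectangle and from all current matrices.

> **Algorithm 2: $\mathrm{Dec}(P,S,u,v)$**
>
> Start with $X=0$ and $\tau=2^s$.
>
> 1. *Filter.* Up to additive error 1, solve
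> $$\min\ g^{-90}\Big(\sum_ip_i+\sum_jq_j\Big)+\|G\|/\Lambda\tag{2}$$
> over $p_i,q_j\in[0,1]$ and $G_{ij}\in[-1,1]$, subject to
> $$\mathrm{sgn}(Y_{ij}-X_{ij})\,G_{ij}\ge1-p_i-q_j\quad\text{whenever }|Y_{ij}-X_{ij}|>\tau.$$
> Delete the rows with $p_i>\gamma/4$ and the columns with $q_j>\gamma/4$.
> 2. Set $\rho=g^3\tau$. If $\rho<2^{-2s-1}$, go to 4.
> 3. *Refine.* Apply $\mathrm{Trim}(X,g^{-89})$. Up to additive error $\rho$, solve
> $$\min_{\|\Delta\|_\infty\le\rho}\ \|Y-X-\Delta\|_1+\Lambda\|\Delta\|_*.\tag{3}$$
> Replace $X$ by a matrix of rank at most $s$ whose Frobenius distance to $X+\Delta$ is within $\rho$ of the least possible. Halve $\tau$ and go to 1.
> 4. *Round.* Replace each entry of $X$ by the rational of height at most $2^s$ within distance $\rho$ of it, or by 0 if there is none. While the rank exceeds $s$, delete the lines of a nonsingular $(s+1)\times(s+1)$ submatrix. Apply $\mathrm{Trim}(\cdot,g^{-54})$ and call the result $A$.
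> 5. *Predict.* Let $B=\mathrm{Trim}(A,g^{-93})$, with rectangle $I\times J$. Find $\hat y$ in the row space of $B$ minimizing $\|Y_{u,J}-\hat y\|_1$. Find $\hat z$ in its column space minimizing $\|Y_{I,v}-\hat z\|_1$. Return $\hat yB^\dagger\hat z$, or 0 if $B$ is empty.

There are $O(s+\log m)$ rounds. Programs (2) and (3) minimize convex Lipschitz functions over explicit rational polytopes, so the ellipsoid method solves them in polynomial time [24].

In Step 3 we have $2^{-2s-1}\le\rho\le g^32^s$, and the new $X$ has Frobenius norm at most $2\|X\|_F+(2m+1)\rho$. Hence $\|X\|_F\le2^{O(s+\log m)}$ throughout. We obtain the new $X$ by rounding the two factors of an approximate truncated singular value decomposition to a dyadic grid. Its entries therefore have height $2^{O(s+\log m)}$ in every round.

Step 4 uses continued fractions, and Step 5 uses linear programming. Leverage scores are the diagonal entries of $AA^\dagger$ and $A^\dagger A$, and are computed exactly. The decoder thus runs in polynomial time on every input.

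### C. Validity of the Decoder

The first two lemmas are deterministic and are proved in Appendix B.

**Lemma 3.** *For any matrix $A$, we have $|A_{ij}|\le\ell\|A\|$ whenever row $i$ and column $j$ have scores at most $\ell$. If $A$ is $\ell$-flat, then:*

*(a) $\|A\|_*\le\ell\|A\|_1$ and $\|A\|_\infty\le\ell^2\|A\|_1$.*

*(b) Every $h$ in its row or column space satisfies $\|h\|_2^2\le\ell\|h\|_1^2$ and $\|h\|_\infty\le\ell\|h\|_1$.*

*(c) If $K\ell\le1/2$, any set of at most $K$ rows equals $\Gamma$ times the remaining rows, for some $\Gamma$ with $\|\Gamma\|^2\le2K\ell$. The same holds for columns.*

**Lemma 4.** *Let $A$ have at most $m$ rows and columns, rank at most $k$, and entries of height at most $2^\beta$. Then $\mathrm{Trim}(A,\ell)$ deletes $O(k^3(\beta+\log m)/\ell)$ lines.*

In each of our applications, this number is $\lesssim1/\ell$. For a matrix $H$ indexed by a rectangle of $M$, put $\Psi(H)=\sum_{ij}\psi_{ij}(H_{ij})$.

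**Lemma 5.** *With probability at least $1-e^{-m}/2$, every real matrix $H$ on every rectangle with at most $m$ rows and columns satisfies*
$$\Psi(H)\ge\gamma\|H\|_1-\Lambda\|H\|_*.\tag{4}$$

*Proof.* See Appendix C.

Call $X$ *$(\tau,k)$-accurate* if $|X_{ij}-M_{ij}|\le\tau$ on the active rectangle outside at most $k$ lines. We call these lines *hidden*, since the decoder does not know them. Step 3 improves the accuracy but may create hidden lines. Step 1 brings their number back to $K$, so that they do not multiply from round to round.

**Lemma 6.** *Assume (4). If $X$ is $(\tau,g^{90})$-accurate, then Step 1 deletes $\lesssim g^{90}$ lines and leaves $X$ $(g^3\tau,K)$-accurate.*

*Proof.* See Appendix D.

**Lemma 7.** *Assume (4). If $X$ is $(g^3\tau,K)$-accurate, then Step 3 deletes $\lesssim g^{89}$ lines and produces a $(\tau/2,g^{90})$-accurate matrix.*

*Proof.* See Appendix E.

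Assume (4). Initially $X$ is $(2^s,0)$-accurate. By induction, it reaches Step 4 being $(\rho,K)$-accurate with $\rho<2^{-2s-1}$. Distinct rationals of height at most $2^s$ differ by at least $2^{-2s}$. Rounding therefore recovers $M$ outside the hidden lines.

Every nonsingular submatrix of order $s+1$ then uses a hidden line. So the rank reduction in Step 4 deletes at most $2(s+1)K$ lines. In total, $\lesssim g^{90}$ lines are deleted before Step 5.

It follows that $A$ belongs to the family $\mathcal F(P,S)$ of all matrices that

- are indexed by $P\times S$ with at most $g^{91}$ lines deleted,
- are $g^{-54}$-flat, of rank at most $s$, with entries of height at most $2^s$, and
- agree with $M$ outside at most $K$ lines.

This family does not depend on the signs or on $Y$. Call a row $u$ *typical for $(P,S)$* if
$$\sum_j\psi_{uj}(h_j)\ge\frac\gamma2\|h\|_1\tag{5}$$
for every $A\in\mathcal F(P,S)$ and every $h$ in the row space of $\mathrm{Trim}(A,g^{-93})$. Typical columns are defined symmetrically.

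**Lemma 8.** *With probability at least $1-e^{-m}/2$, every chain has at most $2g^{10}$ indices $i$ for which $u_i$ or $v_i$ is not typical for $(P_i,S_i)$.*

*Proof.* See Appendix F.

Call a line of $P\times S$ *good* if it is neither hidden nor deleted by the end of Step 5. By Lemma 4, at most $g^{94}$ lines are not good.

**Lemma 9.** *Assume (4), and let $u$ and $v$ be typical for $(P,S)$. Suppose that, in the whole matrix $M$, row $u$ is a linear combination of good rows and column $v$ is a linear combination of good columns. Then $\mathrm{Dec}(P,S,u,v)=M_{uv}$.*

*Proof.* Let $\alpha$ and $\beta$ be the two coefficient vectors, extended by zeros to $I$ and $J$. The vector $y=\alpha^\top B$ agrees with $M_{u,J}$ outside at most $K$ columns. Let $h\neq0$ lie in the row space of $B$. By (1), (5) and Lemma 3(b),
$$\|Y_{u,J}-y-h\|_1-\|Y_{u,J}-y\|_1\ge\sum_j\psi_{uj}(h_j)-2K\|h\|_\infty\ge\Big(\frac\gamma2-2g^{-40}\Big)\|h\|_1>0.$$
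Thus $\hat y=\alpha^\top B$, and likewise $\hat z=B\beta$. The output is
$$\alpha^\top BB^\dagger B\beta=\alpha^\top B\beta=\sum_{i,j}\alpha_i\beta_jM_{ij}=M_{uv}.\qquad∎$$

*Proof of Theorem 3.* Assume the events of Lemmas 5 and 8, and consider an error chain of length $k$. Prepare $g^{94}+1$ empty bins. For $i=1,\dots,k$, put row $u_i$ of $M$ into the first bin whose rows do not already span it, if there is one. Each bin stays linearly independent, so at most $s(g^{94}+1)$ rows are placed.

If $u_i$ is not placed, it is spanned by each of $g^{94}+1$ disjoint subsets of $P_i$. One of these subsets contains only rows that are good in the $i$-th call of the decoder. Hence $u_i$ is a combination of good rows. The same argument applies to the columns.

By Lemma 9, at every index of the chain, $u_i$ or $v_i$ is placed or is not typical. Therefore
$$k\le2s(g^{94}+1)+2g^{10}<g^{95}.\qquad∎$$

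## VI. Conclusion

Weighted tree automata over $\mathbb Q$ are exactly learnable in polynomial time from equivalence queries and any median-correct membership oracle. They are also PAC learnable from that oracle alone, up to its errors on heavy points.

Our polynomials have very high degree, and a practical algorithm remains to be found. Leverage scores and convexity both rely on the order of the real numbers. Whether weighted automata over a finite field are learnable under persistent errors is left open.

## Appendix A. Proof of Lemma 1

Let $F$ be the target. The learner keeps trees $t_1,\dots,t_k$ and contexts $c_1,\dots,c_k$ such that $(F(c_j[t_i]))_{i,j}$ is nonsingular. Hence $k$ never exceeds the number of states of a minimal automaton. The first counterexample is taken as $t_1$, with $c_1=\square$.

Put $\phi(t)=(F(c_j[t]))_{j\le k}$. The vectors $\phi(t_i)$ form a basis of $\mathbb Q^k$. The hypothesis outputs the first coordinate, and its maps are defined on this basis by
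$$\hat\mu_\sigma(\phi(t_{i_1}),\dots)=\phi(\sigma(t_{i_1},\dots)).$$

A counterexample $x$ has $\hat\mu(x)\ne\phi(x)$. Take a minimal subtree $y$ of $x$ with $\hat\mu(y)\ne\phi(y)$, say in coordinate $j$. It is not a leaf. Suppose that $y=\sigma(y_1,y_2)$, and write $\phi(y_1)=\sum_i\alpha_i\phi(t_i)$ and $\phi(y_2)=\sum_l\beta_l\phi(t_l)$. Then
$$F(c_j[\sigma(y_1,y_2)])\ne\sum_{i,l}\alpha_i\beta_lF(c_j[\sigma(t_i,t_l)]).$$
So at least one of the following holds:

- $F(c[y_1])\ne\sum_i\alpha_iF(c[t_i])$ for $c=c_j[\sigma(\square,y_2)]$;
- $F(c[y_2])\ne\sum_l\beta_lF(c[t_l])$ for $c=c_j[\sigma(t_i,\square)]$ and some $i$.

If instead $y=\sigma(y_1)$, the first inequality holds with $c=c_j[\sigma(\square)]$.

The learner adds the corresponding tree and context. The matrix stays nonsingular and $k$ increases. Each $t_i$ has size at most $n$, and each $c_j$ has size $O(jn)$. All weights solve linear systems whose coefficients are values of $F$ on trees of polynomial size. The bit complexity is therefore polynomial. ∎

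## Appendix B. Proofs of Lemmas 3 and 4

*Lemma 3.* The first claim follows from $A_{ij}=U_{i\cdot}DV_{j\cdot}^\top$.

(a) The entries of $UV^\top$ are at most $\ell$ in absolute value, so $\|A\|_*=\langle UV^\top,A\rangle\le\ell\|A\|_1$. Also $\|A\|_\infty\le\ell\|A\|\le\ell\|A\|_*$.

(b) Combine $\|h\|_\infty\le\sqrt\ell\|h\|_2$ with $\|h\|_2^2\le\|h\|_\infty\|h\|_1$.

(c) Let $U_1$ consist of the chosen rows of $U$, and $U_0$ of the others. Then $\|U_1\|^2\le K\ell\le1/2$, so $U_0^\top U_0\succeq\frac12\mathrm{Id}$. Take $\Gamma=U_1U_0^\dagger$. ∎

*Lemma 4.* A nonzero minor of $A$ has absolute value at least $2^{-k^2\beta}$. Let $A'$ be a submatrix of rank $j$. The product of its nonzero singular values is at least the absolute value of any minor of order $j$, and each singular value is at most $m2^\beta$. Thus every nonzero singular value $d_l$ of $A'$ is at least
$$\omega=2^{-k^2\beta}(m2^\beta)^{-k}.$$

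Define
$$\Phi(A')=\det(\mathrm{Id}+\omega^{-2}A'A'^\top)=\det(\mathrm{Id}+\omega^{-2}A'^\top A')\ge1.$$
Let $U$ hold the left singular vectors of $A'$. By Cramer's rule, deleting row $i$ multiplies $\Phi$ by
$$\big[(\mathrm{Id}+\omega^{-2}A'A'^\top)^{-1}\big]_{ii}=1-\sum_lU_{il}^2\frac{d_l^2}{\omega^2+d_l^2}\le1-\tfrac12\|U_{i\cdot}\|_2^2.$$
The same holds for columns. Each deletion made by Trim therefore lowers $\ln\Phi$ by at least $\ell/2$. Initially,
$$\ln\Phi\le k\ln(1+\omega^{-2}m^24^\beta)=O(k^3(\beta+\log m)).\qquad∎$$

## Appendix C. Proof of Lemma 5

We use two standard results. Let $\epsilon_i$ be independent uniform signs.

- *Contraction* [25, Theorem 4.12]. If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then over any bounded set of vectors $h$ we have $\mathbb E\sup_h|\sum_i\epsilon_i\varphi(h_i)|\le2\,\mathbb E\sup_h|\sum_i\epsilon_ih_i|$.
- *Convex concentration* [26, Theorem 6.10]. A convex 1-Lipschitz function $W$ of independent variables in $[-1,1]$ satisfies $\mathbb P(W>\mathbb EW+t)\le e^{-t^2/8}$.

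Fix a rectangle and let
$$W^\pm=\sup_{\|H\|_*\le1}\sum_{ij}(\mathbb E\zeta^\pm_{ij}-\zeta^\pm_{ij})(H_{ij})_\pm.$$
Symmetrization and contraction give
$$\mathbb EW^\pm\le4\,\mathbb E\|(\epsilon_{ij})\|=O(\sqrt m)\le\Lambda/4.$$

Since $\|H\|_F\le\|H\|_*$, each $W^\pm$ is a convex 1-Lipschitz function of the variables $\zeta^\pm_{ij}$. Hence $\mathbb P(W^\pm>\Lambda/2)\le\exp(-g^{102}/128)$.

There are $2^{O(sm)}$ rectangles. So, with the stated probability, $W^++W^-\le\Lambda$ for all of them. By homogeneity and (1),
$$\Psi(H)\ge\mathbb E\Psi(H)-\Lambda\|H\|_*\ge\gamma\|H\|_1-\Lambda\|H\|_*.\qquad∎$$

## Appendix D. Proof of Lemma 6

**Existence of a certificate.** Let $p$ and $q$ be the indicators of the hidden lines, and set $G=0$ on these lines. On the remaining rectangle, let $\mathcal G$ be the set of matrices with entries in $[-1,1]$ that equal $\mathrm{sgn}(Y_{ij}-X_{ij})$ wherever $|Y_{ij}-X_{ij}|>\tau$.

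For any $H$, the least value of $G_{ij}H_{ij}$ allowed in $\mathcal G$ is at most $-\psi_{ij}(H_{ij})$. There are three cases.

- If the entry is unconstrained, the least value is $-|H_{ij}|$.
- If $Y_{ij}-X_{ij}>\tau$, then $Y_{ij}>M_{ij}$. So $\zeta^+_{ij}=-1$ and $\psi_{ij}(H_{ij})\le-H_{ij}$.
- If $Y_{ij}-X_{ij}<-\tau$, then $\zeta^-_{ij}=-1$ and $\psi_{ij}(H_{ij})\le H_{ij}$.

The minimax theorem and (4) now give
$$\min_{G\in\mathcal G}\|G\|=\max_{\|H\|_*\le1}\min_{G\in\mathcal G}\langle G,H\rangle\le\max_{\|H\|_*\le1}\big(-\Psi(H)\big)\le\Lambda.$$
Thus (2) has optimum at most 2, and the computed solution has value at most 3. It satisfies $\|G\|\le3\Lambda$, and at most $12sg^{90}$ lines are deleted. On the surviving rectangle,
$$\mathrm{sgn}(Y_{ij}-X_{ij})\,G_{ij}\ge1-\gamma/2\quad\text{whenever }|Y_{ij}-X_{ij}|>\tau.\tag{6}$$

**Consequence of the certificate.** Consider a surviving entry and put $h=X_{ij}-M_{ij}$. We claim that
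$$-G_{ij}h\ge\psi_{ij}(h)-\tfrac\gamma2|h|-2\tau.\tag{7}$$
This is immediate if $|h|\le\tau$, or if $\psi_{ij}(h)=-|h|$. If $h>\tau$ and $\zeta^+_{ij}=1$, then $Y_{ij}\le M_{ij}<X_{ij}-\tau$, and (7) follows from (6). The case $h<-\tau$ and $\zeta^-_{ij}=1$ is symmetric.

Suppose that $X$ is not $(g^3\tau,K)$-accurate. By König's theorem, there are $K$ entries with $|X_{ij}-M_{ij}|>g^3\tau$, no two on a common line. Take the $K\times K$ submatrix of $X-M$ that contains them. It has rank at most $2s$. Trim it at level $g^{-52}$ to obtain $H$.

By Lemma 4, the number of deleted lines is $\lesssim g^{52}$, which is less than $K$. So one of the $K$ entries survives, and $\|H\|_\infty>g^3\tau$.

On the other hand, summing (7) over the rectangle of $H$ and applying (4) gives
$$3\Lambda\|H\|_*\ge-\langle G,H\rangle\ge\tfrac\gamma2\|H\|_1-\Lambda\|H\|_*-2\tau K^2.$$
By Lemma 3(a), $4\Lambda\|H\|_*\le(4/g)\|H\|_1\le\frac\gamma4\|H\|_1$. Hence $\|H\|_1\le8s\tau K^2$. Applying Lemma 3(a) again,
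$$\|H\|_\infty\le g^{-104}\cdot8s\tau g^{106}\le g^3\tau,$$
which is a contradiction. ∎

## Appendix E. Proof of Lemma 7

The bound on the number of deletions follows from Lemma 4. We work on the trimmed rectangle, with the hidden lines listed last. Let $X_0$ and $M_0$ be the blocks outside the hidden lines. Let $R$ equal $M_0-X_0$ on that block and 0 elsewhere. Then $R$ is feasible for (3), and
$$\|R\|_F\le m\rho,\qquad\|R\|_*\le\sqrt{2s}\,m\rho.$$

**The solution of (3) is close to $R$.** Put $H=\Delta-R$. Outside the hidden lines we have $X+R=M$. There, by (1), passing from $R$ to $\Delta$ raises the loss of an entry by at least $\psi_{ij}(H_{ij})$. The hidden lines contain at most $Km$ entries. On them $|H_{ij}|\le\rho$, so the loss rises by at least $\psi_{ij}(H_{ij})-2\rho$.

By near optimality, (4), and $\|H\|_*\le\|\Delta\|_*+\|R\|_*$,
$$\rho\ge\Psi(H)-2Km\rho+\Lambda(\|\Delta\|_*-\|R\|_*)\ge\gamma\|H\|_1-2Km\rho-2\Lambda\|R\|_*.$$
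Thus $\|H\|_1\lesssim Km\rho=g^{153}\rho$. Since $\|H\|_\infty\le2\rho$, we obtain $\|H\|_F\lesssim g^{77}\rho$.

**The matrix $X+R$ is close to rank $s$.** The matrix $X$ is $g^{-89}$-flat. By Lemma 3(c),
$$X=\begin{pmatrix}\mathrm{Id}\\ \Gamma\end{pmatrix}X_0\begin{pmatrix}\mathrm{Id}\\ \Gamma'\end{pmatrix}^{\!\top},\qquad\|\Gamma\|,\|\Gamma'\|\le\sqrt2\,g^{-18}.$$
Define $M^\circ$ by the same formula with $M_0$ in place of $X_0$. It has rank at most $s$ and agrees with $M$ outside the hidden lines.

With $R_0=M_0-X_0$, the only nonzero blocks of $M^\circ-X-R$ are $\Gamma R_0$, $R_0\Gamma'^\top$ and $\Gamma R_0\Gamma'^\top$. Hence
$$\|M^\circ-X-R\|_F\lesssim g^{-18}m\rho=g^{82}\rho,$$
and so $\|X+\Delta-M^\circ\|_F\lesssim g^{82}\rho$.

**Entrywise accuracy.** Let $X'$ be the new matrix. Since $M^\circ$ has rank at most $s$,
$$\|X'-M^\circ\|_F\le2\|X+\Delta-M^\circ\|_F+\rho\lesssim g^{85}\tau.$$
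The matrix $X'-M^\circ$ has rank at most $2s$, so its row and column scores sum to at most $4s$. At most $4sg^{89}$ of its lines therefore have score above $g^{-89}$. By Lemma 3, its entries outside these lines are $\lesssim g^{-4}\tau$, and hence at most $\tau/2$. Adding the old hidden lines gives at most $4sg^{89}+K\le g^{90}$ exceptional lines. ∎

## Appendix F. Proof of Lemma 8

**The family is small.** For $A\in\mathcal F(P,S)$, there are at most $(2m+1)^{g^{91}+K}$ choices of the deleted lines and the hidden lines. These choices determine the block outside the hidden lines, since it equals a block of $M$. By Lemma 3(c), this block has the same rank as $A$.

Fix a maximal nonsingular submatrix $A_{I_*J_*}$ of the block. Then
$$A=A_{\cdot J_*}A_{I_*J_*}^{-1}A_{I_*\cdot},$$
or $A=0$ if the block is zero. So $A$ is determined by at most $sK$ further entries, each of height at most $2^s$. Therefore $\ln|\mathcal F(P,S)|\lesssim g^{91}$.

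**One row.** Fix $P$, $S$, $u$ and $A\in\mathcal F(P,S)$. Let $h$ lie in the row space of $\mathrm{Trim}(A,g^{-93})$, with $\|h\|_1=1$. By Lemma 3(b), $\|h\|_2^2\le g^{-93}$. Hoeffding's inequality and (1) give
$$\mathbb P\Big(\sum_j\psi_{uj}(h_j)<\tfrac{3\gamma}4\Big)\le\exp(-\gamma^2g^{93}/32).$$

The $\ell_1$ unit sphere of this space has a $\gamma/4$-net of size at most $(12s)^s$. The sum is 1-Lipschitz in $h$ for the $\ell_1$ norm. A union bound over the net and over $\mathcal F(P,S)$ shows that $u$ fails to be typical with probability at most $\exp(-g^{92})$.

**All chains.** Fix a chain. Its length is at most $m$. Whether $u_i$ is typical for $(P_i,S_i)$ depends only on the signs in row $u_i$. These rows are distinct, so the events are independent. The probability that at least $g^{10}$ of the rows are not typical is therefore at most $2^m\exp(-g^{102})$. The same bound holds for the columns.

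A chain is specified by at most $2m$ lines, the index at which each enters, and the choice of the $u_i$ and $v_i$. The logarithm of the number of chains is thus $\lesssim m=g^{100}$. A union bound completes the proof. ∎

## Appendix G. Proof of Theorem 2

We simulate the equivalence queries of Algorithm 1 by sampling, as in [2]. The samples are labelled by a second decoder with larger pools.

Take $s$ as in Section V-A. Let $Q=\mathrm{poly}(N)$ bound the number of equivalence queries of Algorithm 1, which we abandon as in that section if too many phases fail. Put
$$L=Q\,\big\lceil(2/\varepsilon)\ln(4Q/\delta)\big\rceil.$$
For the second decoder, choose the least integer $g\ge s^{C_0}$ with $g^5\ge4Ls^3/\delta$, and let $m=g^{100}$. With probability at least $1-\delta/2$, the conclusion of Theorem 3 holds for both decoders and all types. Fix such signs and fix $\tilde f$.

**Building the pools.** Start with empty pools and draw $x_1,\dots,x_m$ from $\mathcal D$. At step $i$, add the first fresh split of $x_i$ to the pools, if it has one. Let $B_i$ be the set of trees of size at most $n$ that have a fresh split and a wrong decoded value just before step $i$.

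For each type, the steps of that type with $x_i\in B_i$ form an error chain. So there are at most $s^3g^{95}$ steps with $x_i\in B_i$. Since $x_i$ is independent of $B_i$,
$$\sum_{i\le m}\mathbb E\,\mathcal D(B_i)\le s^3g^{95}.$$
Choose $i$ uniformly at random and keep the pools from just before step $i$. Let $E$ be the set of trees with no fresh split for these pools. Then $\mathbb E\,\mathcal D(B_i)\le s^3g^{-5}\le\delta/(4L)$.

**Simulating the teacher.** Run Algorithm 1, which has its own pools. Answer each equivalence query with $L/Q$ new samples, ignoring those in $E$. If the hypothesis disagrees with the decoded value of a sample, return that sample and that value. Otherwise accept.

With probability at least $1-\delta/4$, none of the $L$ samples lies in $B_i$. The run then coincides with an ideal run that uses the true values. In the ideal run, a hypothesis with $\mathcal D(\{h\ne f\}\setminus E)>\varepsilon/2$ is accepted with probability at most
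$$(1-\varepsilon/2)^{L/Q}\le\delta/(4Q).$$
So, with overall probability at least $1-\delta$, the accepted $h$ satisfies $\mathcal D(\{h\ne f\}\setminus E)\le\varepsilon/2$.

**The remaining trees.** Output
$$h+\sum_{x\in E}(\tilde f(x)-h(x))1_{\{x\}}.$$
By Lemma 2, $|E|\le m':=m+m|\Sigma|(m+1)^2$. Set $\theta=\varepsilon/(2m')$. The trees in $E$ with mass below $\theta$ have total mass at most $\varepsilon/2$. On the other trees in $E$, the output is wrong only where $\tilde f\ne f$. ∎
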